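# A short proof of the consistency of negatively associated resampling methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gerber, Chopin and Whiteley (2019) that an unbiased resampling scheme preserves almost sure weak convergence when its offspring numbers are negatively associated and stay close to their means. The original proof relies on the Hilbert curve, discrepancy estimates and a maximal inequality. Ours consists of one Chernoff bound, derived from the definition of negative association, followed by the Borel–Cantelli lemma and the portmanteau theorem. It applies on any separable metric space and to any limiting distribution. We also show that one of the assumptions is redundant, and that the rate imposed in the theorem cannot be relaxed.

## 1 Introduction

Resampling turns $N$ particles $X^n$ with weights $W^n$ into $N$ equally weighted particles, by giving each $X^n$ a random number $\#^n$ of offspring. The error it introduces on a test function $\varphi$ is

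$$
\frac1N\sum_{n=1}^N \varphi(X^n)\,(\#^n-NW^n). \tag{1}
$$

A particle filter performs this operation at every time step, so its convergence depends on that of (1).

For multinomial resampling, almost sure weak convergence is classical (Crisan and Doucet, 2002). Gerber, Chopin and Whiteley (2019, Theorem 1), henceforth GCW, established a general criterion based on negative association, which also covers stratified resampling and their Srinivasan Sampling Process (SSP) resampling. Their proof, the only one we know of, has three parts:

1. They construct a measurable pseudo-inverse of the Hilbert space-filling curve (their Proposition 2).
2. They show that weak convergence is equivalent to uniform convergence of distribution functions along the curve (their Theorems 3 and 9, with several supporting lemmas).
3. They control the partial sums of the Hilbert-ordered deviations $\#^n-NW^n$ with a maximal inequality of Shao (2000).

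This route requires the state space to be a box in $\mathbb R^d$ and the limit to have a bounded continuous density.

We show that all three parts can be dispensed with. Weak convergence can be checked on countably many closed sets, one at a time, and only an upper bound on the mass of each is needed. There is thus no reason to order the particles or to take a maximum over partial sums. Because the bound is one-sided, it suffices to truncate the deviations from above, and this can only lower their means, so no bias has to be estimated. What remains is a Chernoff bound of a few lines.

The tools are classical. Treating test functions one at a time and applying the Borel–Cantelli lemma is the approach of Varadarajan (1958) for empirical measures, and of Crisan and Doucet (2002) for multinomial resampling. One-sided truncation is the device of Fuk and Nagaev (1971). The product inequality that extends Chernoff's method to negatively associated variables is due to Joag-Dev and Proschan (1983). It is used for this purpose by Dubhashi and Ranjan (1998) and, for weighted sums in survey sampling, by Bertail and Clémençon (2019). Our Lemma 1 is a crude relative of Shao's inequality, and our contribution is to observe that this crude bound yields the whole theorem. Related strong laws for negatively dependent bootstrap weights, with i.i.d. data, are given by Spencer and Miller (2022).

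Proofs are collected in the appendix. Section A.1 contains the entire proof of the main result, and uses nothing from GCW.

## 2 Preliminaries

### 2.1 Notation and conventions

We largely keep the notation of GCW. Let $\mathcal X$ be a separable metric space and $\mathcal P(\mathcal X)$ the set of its Borel probability measures. We write $\delta(x)$ for the Dirac mass at $x$, $\pi(\varphi)$ for $\int\varphi\,\mathrm d\pi$, $1{:}N$ for $\{1,\dots,N\}$, and $\Rightarrow$ for weak convergence. The portmanteau theorem (Billingsley, 1999, Theorem 2.1) states that $\mu_N\Rightarrow\mu$ if and only if $\limsup_N\mu_N(F)\le\mu(F)$ for every closed set $F$.

Let $\mathcal Z^N$ be the set of weighted samples $z=(x^n,w^n)_{n=1}^N$ with $x^n\in\mathcal X$, $w^n\ge0$ and $\sum_n w^n=1$, and put $\pi_z=\sum_n w^n\delta(x^n)$. For each $N$, the input $\zeta^N$ is a random element of $\mathcal Z^N$, and $\pi^N=\pi_{\zeta^N}$. Resampling is driven by a sequence $U=(U_1,U_2,\dots)$ of independent uniform variables on $[0,1]$, which is independent of the inputs.

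### 2.2 Resampling schemes and consistency

**Definition 1.** A resampling scheme $\rho$ is specified by measurable maps $a_N^i:[0,1]^{\mathbb N}\times\mathcal Z^N\to 1{:}N$, for $N\geq1$ and $i\in1{:}N$. Its offspring numbers, their deviations and its output on $z\in\mathcal Z^N$ are

$$
\#^n_z=\operatorname{card}\{i: a_N^i(U,z)=n\},\qquad \Delta^n_z=\#^n_z-Nw^n,\qquad \rho(z)=\frac1N\sum_{n=1}^N\#_z^n\,\delta(x^n).
$$

The scheme is *unbiased* if $\mathbb E[\Delta^n_z]=0$ for all $N$, $n$ and $z$.

**Definition 2.** Given $\mathcal P_0\subseteq\mathcal P(\mathcal X)$, the scheme $\rho$ is *$\mathcal P_0$-consistent* if $\rho(\zeta^N)\Rightarrow\pi$ almost surely whenever $\pi\in\mathcal P_0$ and $\pi^N\Rightarrow\pi$ almost surely.

## 3 Consistency under negative association

### 3.1 The main result

**Definition 3** (Joag-Dev and Proschan, 1983). Random variables $(Z^n)_{n=1}^N$ are *negatively associated* (NA) if

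$$
\operatorname{Cov}\big(f(Z^n,\,n\in I),\ g(Z^n,\,n\in J)\big)\le0
$$

for all disjoint $I,J\subseteq1{:}N$ and all coordinatewise non-decreasing $f$ and $g$ for which the covariance exists.

**Theorem 1.** *Let $\mathcal X$ be a separable metric space and $\rho$ an unbiased resampling scheme satisfying the following assumptions.*

$(H_1)$ *The offspring numbers $(\#^n_z)_{n=1}^N$ are NA for every $N\geq1$ and $z\in\mathcal Z^N$.*

$(H_2)$ *There are numbers $r_N\ge0$, with $r_N=o(N/\log N)$, such that*

$$
\sup_{z\in\mathcal Z^N}\sum_{n=1}^N\mathbb E\big[(\Delta^n_z)^2\big]\le r_NN\quad\text{for all large }N, \tag{2}
$$

$$
\sum_{N\ge1}p_N<\infty,\quad\text{where}\quad p_N=\sup_{z\in\mathcal Z^N}\mathbb P\Big(\max_{n}|\Delta^n_z|>r_N\Big). \tag{3}
$$

*Then $\rho$ is $\mathcal P(\mathcal X)$-consistent.*

The assumptions on $\rho$ are exactly those of GCW. Their theorem is the special case where $\mathcal X$ is a product of $d$ open intervals and the limit belongs to a certain class $\widetilde{\mathcal P}_b(\mathcal X)\subset\mathcal P(\mathcal X)$ of distributions with bounded continuous densities.

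The proof has two steps. The first is the following bound on (1) for a fixed input.

**Lemma 1.** *Let $\rho$ be unbiased and satisfy $(H_1)$. Let $z\in\mathcal Z^N$ and $r>0$ be such that $\sum_n\mathbb E[(\Delta^n_z)^2]\le rN$. Then, for every measurable $\varphi:\mathcal X\to[0,1]$ and every $t\in(0,1]$,*

$$
\mathbb P\big(\rho(z)(\varphi)-\pi_z(\varphi)>t\big)\le\mathbb P\Big(\max_n\Delta^n_z>r\Big)+\exp\Big(-\frac{Nt^2}{4r}\Big).
$$

Under $(H_2)$, and with $r=r_N$, the right-hand side is summable in $N$, uniformly in $z$. The second step applies this to the indicators of countably many closed sets.

### 3.2 Discussion of the assumptions

The two results of this subsection are not needed for Theorem 1. The first holds because the deviations always satisfy $\sum_n|\Delta^n_z|\le2N$, so that a bound on the largest one already controls the sum of their squares.

**Proposition 1.** *Theorem 1 remains true if (2) is deleted from $(H_2)$.*

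The rate $o(N/\log N)$ is what makes the exponential term of Lemma 1 summable for every $t$. The second result shows that this rate is not an artefact of the method, even for a uniform limit.

**Proposition 2.** *Let $\mathcal X=(0,1)$ and let $\pi$ be the uniform distribution. There is an unbiased scheme satisfying $(H_1)$, (2) and (3) with $r_N=O(N/\log N)$ that is not $\{\pi\}$-consistent.*

### 3.3 Applications of Theorem 1

GCW verify $(H_1)$ and $(H_2)$ for multinomial, stratified and SSP resampling in their Corollaries 1–3. These schemes depend on the input only through the weights, so the verifications hold on any state space, and Theorem 1 gives the following.

**Corollary 1.** *Multinomial, stratified and SSP resampling are $\mathcal P(\mathcal X)$-consistent on every separable metric space $\mathcal X$.*

The first two schemes draw their ancestors independently given the input, so they can also be treated with Hoeffding's inequality, as Del Moral and Gerber (2026) point out for stratified resampling. For SSP resampling, the corollary removes the restrictions that GCW place on the state space and the limit.

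## 4 Conclusion

The consistency of negatively associated resampling follows from a one-sided exponential bound for a single test function, and involves neither the geometry of the state space nor the regularity of the limit. We have not revisited the results of GCW on the variance of ordered resampling, where the Hilbert curve is part of the algorithm itself.

## Appendix A: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Put

$$
\lambda=\frac{t}{2r},\qquad Y^n=\lambda\,\varphi(x^n)\min(\Delta^n_z,\,r).
$$

Then $Y^n\le1$ and $|Y^n|\le\lambda|\Delta^n_z|$, while $\mathbb E[Y^n]\le0$ by unbiasedness. Since $e^y\le1+y+y^2$ for all $y\le1$,

$$
\mathbb E\big[e^{Y^n}\big]\le1+\lambda^2\,\mathbb E\big[(\Delta^n_z)^2\big]\le\exp\Big(\lambda^2\,\mathbb E\big[(\Delta^n_z)^2\big]\Big).
$$

Each $e^{Y^n}$ is a positive, bounded, non-decreasing function of $\#^n_z$. Applying Definition 3 with $I=1{:}(m-1)$ and $J=\{m\}$, for $m=N,\dots,2$ in turn, therefore gives

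$$
\mathbb E\Big[\prod_{n=1}^Ne^{Y^n}\Big]\le\prod_{n=1}^N\mathbb E\big[e^{Y^n}\big]\le e^{\lambda^2rN}.
$$

By Markov's inequality,

$$
\mathbb P\Big(\sum_{n=1}^NY^n>\lambda Nt\Big)\le e^{\lambda^2rN-\lambda Nt}=e^{-Nt^2/(4r)}.
$$

The result follows because $\sum_nY^n=\lambda N\{\rho(z)(\varphi)-\pi_z(\varphi)\}$ on the event $\{\max_n\Delta^n_z\le r\}$. ∎

*Proof of Theorem 1.* Replacing $r_N$ by $\max(r_N,1)$ preserves $(H_2)$, so we may assume that $r_N\geq1$. Suppose that $\pi^N\Rightarrow\pi$ almost surely, and fix a closed set $F$ and $t\in(0,1]$. As $U$ is independent of $\zeta^N$, we may condition on $\zeta^N$ and apply Lemma 1 with $\varphi=\mathbf 1_F$. For all large $N$, this gives

$$
\mathbb P\big(\rho(\zeta^N)(F)-\pi^N(F)>t\big)\le p_N+\exp\Big(-\frac{Nt^2}{4r_N}\Big). \tag{4}
$$

The last term is eventually at most $N^{-2}$, because $r_N=o(N/\log N)$, so the right-hand side is summable. The Borel–Cantelli lemma, applied with $t=1,\frac12,\frac13,\dots$, and the portmanteau theorem then yield

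$$
\limsup_N\rho(\zeta^N)(F)\le\limsup_N\pi^N(F)\le\pi(F)\quad\text{almost surely.} \tag{5}
$$

It remains to make the null set independent of $F$. Take a countable base of open sets, and let $\mathcal C$ consist of the complements of finite unions of its members. As $\mathcal C$ is countable, (5) holds for all sets in $\mathcal C$ outside a single null set. Any closed $F$ is the intersection of a decreasing sequence of sets $F_k\in\mathcal C$. Hence, outside the same null set,

$$
\limsup_N\rho(\zeta^N)(F)\le\inf_k\pi(F_k)=\pi(F)\quad\text{for every closed }F.
$$

By the portmanteau theorem, $\rho(\zeta^N)\Rightarrow\pi$ almost surely. ∎

### A.2 Proof of Proposition 1

Assume again that $r_N\ge1$, and let $s_N=4\max(r_N,Np_N)$. For every $z\in\mathcal Z^N$ we have $|\Delta^n_z|\le N$ and $\sum_n|\Delta^n_z|\le\sum_n(\#^n_z+Nw^n)=2N$. Therefore

$$
\sum_{n=1}^N\mathbb E\big[(\Delta^n_z)^2\big]\le2N\,\mathbb E\Big[\max_n|\Delta^n_z|\Big]\le2N(r_N+Np_N)\le s_NN.
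$$

Lemma 1 thus applies with $r=s_N$. Since $s_N\ge r_N$, we obtain (4) with $s_N$ in place of $r_N$ in the exponential term. Considering the two possible values of $s_N$, and using $e^{-x}\le1/x$ for $x>0$, we get

$$
\exp\Big(-\frac{Nt^2}{4s_N}\Big)\le\exp\Big(-\frac{Nt^2}{16r_N}\Big)+\frac{16\,p_N}{t^2}.
$$

This is summable, and the rest of the proof of Theorem 1 is unchanged. ∎

### A.3 Proof of Proposition 2

For $N\ge2$ let $K=\lfloor\log_2N\rfloor$, so that $2K\le2^K\le N$. Write $N=m_1+\dots+m_K$ with integers $m_j$ such that $|m_j-N/K|<1$. Define $z_N\in\mathcal Z^N$ by

$$
x^n=\frac{n}{2K+1}\quad(n\in1{:}2K),\qquad w^j=w^{K+j}=\frac{m_j}{2N}\quad(j\in1{:}K),
$$

the remaining particles being placed at $1/2$ with weight zero. The total variation distance between $\pi_{z_N}$ and the uniform distribution on $\{x^1,\dots,x^{2K}\}$ is at most $K/N$, so $\pi_{z_N}\Rightarrow\pi$.

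On input $z_N$, and for each $j\in1{:}K$, let $\rho$ give $m_j$ offspring to particle $j$ if $U_{N^2+j}\le1/2$, and to particle $K+j$ otherwise. This is unbiased. Each pair $(\#^j_{z_N},\#^{K+j}_{z_N})$ is NA because its sum is constant, and a union of independent NA collections is NA (Joag-Dev and Proschan, 1983, Property P7). Moreover,

$$
\max_n|\Delta^n_{z_N}|=\tfrac12\max_jm_j,\qquad\sum_n(\Delta^n_{z_N})^2=\tfrac12\sum_jm_j^2\le\tfrac N2\max_jm_j.
$$

On all other inputs let $\rho$ be stratified resampling, which is unbiased, has NA offspring numbers and satisfies $|\Delta^n_z|\le2$ (GCW, Corollary 2 and its proof). Then $(H_1)$, (2) and (3) hold with $r_N=4+N/K=O(N/\log N)$.

Let $E_N$ be the event that $U_{N^2+j}\le1/2$ for all $j\in1{:}K$. These events involve disjoint coordinates of $U$, so they are independent, and $\mathbb P(E_N)=2^{-K}\ge1/N$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On $E_N$, the measure $\rho(z_N)$ gives mass one to $(0,1/2]$, which is closed in $\mathcal X$ and has $\pi$-measure $1/2$. Hence, almost surely, $\rho(z_N)$ does not converge weakly to $\pi$. ∎
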